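\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\erf}{\mathrm{erf}}
\newcommand{\Ker}{\mathrm{Ker}}
\newenvironment{proof}{\par\noindent{\bf Proof.} }{\hfill$\square$\par\medskip}

\title{Sharp spherical section thresholds for sparse recovery\\ with the generalized error function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, within an additive error of one, how large the spherical section constant $\Delta_q(A)$ must be to guarantee that minimizing the generalized error function (GERF) penalty recovers a given $k$-sparse signal. The formula covers all shape and scale parameters. At small scales the threshold is $k+\kappa$, where $\kappa\in[1,k]$ is the largest $q$-ratio sparsity of a subvector of the signal. Above this threshold, recovery is exact at an explicit scale independent of the dimension. Zhou's theorem assumes $\Delta_q(A)>2^{q/(q-1)}k$ and concludes convergence as the scale vanishes. We also show that logarithmically many linear programs with GERF weights recover the signal once $\Delta_q(A)\geq k+C\kappa$. For $q=2$, truncated linear weights succeed above $k+3\kappa$, and no choice of nonincreasing weights improves the constant $3$.
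\end{abstract}

\section{Introduction}
A basic task in high-dimensional data analysis is to find a vector $\x\in\mathbb{R}^N$ with $k$ nonzero entries from measurements $A\x$, where $A\in\mathbb{R}^{m\times N}$ and $m<N$. Searching for the sparsest solution is intractable in general, while the convex $\ell_1$ relaxation asks more of the matrix. Concave penalties lie between these two. Zhou \cite{zhou} studied the GERF model
\begin{align}
\min_{\z\in\mathbb{R}^N}\ J(\z):=\sum_{i=1}^N\erf_p(|z_i|/\sigma)\quad\text{subject to}\quad A\z=A\x, \label{gerf}
\end{align}
where $p,\sigma>0$ and $\erf_p(u)=\frac{p}{\Gamma(1/p)}\int_0^u e^{-t^p}dt$. We have dropped a positive factor from the objective.

For $q\in(1,\infty]$, let $r=q/(q-1)$, with $r=1$ when $q=\infty$. The $q$-ratio sparsity and the spherical section constant are
\[
s_q(\vv)=\left(\frac{\|\vv\|_1}{\|\vv\|_q}\right)^r,\qquad
\Delta=\Delta_q(A)=\min_{\vv\in\Ker(A)\setminus\{\mathbf{0}\}}s_q(\vv).
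\]
The main result proved in \cite{zhou} (Theorem 3, with Lemmas 2 and 3) says that if $\Delta>2^rk$, then every solution $\hat\x$ of (\ref{gerf}) satisfies
\begin{align}
\|\hat\x-\x\|_q\leq\frac{N\sigma\,\erf_p^{-1}(1-1/N)}{\Delta^{1/r}-\lceil\Delta-1\rceil^{1/r}}. \label{old}
\end{align}
Thus $\hat\x$ tends to the unique sparsest solution $\x$ as $\sigma\to0$. However, $\Delta>2^rk$ already implies the $\ell_1$ null space property, since $\|\vv_S\|_1\leq k^{1/r}\|\vv\|_q<\|\vv\|_1/2$ for nonzero kernel vectors and $|S|\leq k$. Any gain from nonconvexity must therefore lie below $2^rk$. We determine this gain.

\subsection{Contribution}
Let $\kappa$ be the largest value of $s_q$ on a nonzero subvector of $\x$. It equals $k$ only when all nonzero magnitudes coincide, and it is bounded independently of $k$ when they decay geometrically.
\begin{enumerate}[(i)]
\item For all $\x,p,\sigma,q$ we give an explicit $\Lambda\leq2^rk$ such that $\Delta>\Lambda$ guarantees exact recovery by (\ref{gerf}). No number below $\Lambda-1$ has this property (Theorem \ref{main}).
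\item For $q<\infty$, the hypothesis of Zhou's theorem can be replaced by $\Delta>k+\kappa$, and this is optimal for every signal. Under this hypothesis we remove $N$ from the error bound and obtain exact recovery at an explicit positive scale (Theorem \ref{small}).
\item Global minimization can be avoided. If $\Delta\geq k+C(p,q)\kappa$, then iteratively reweighted $\ell_1$ (IRL1) with GERF weights returns $\x$ after logarithmically many steps (Theorem \ref{irl}).
\item For $q=2$, another choice of weights succeeds when $\Delta>k+3\kappa$ (Theorem \ref{opt}). The constant $3$ is optimal for reweighting schemes started from $\ell_1$-minimization (Proposition \ref{trap}).
\end{enumerate}
Sharpness always refers to the worst matrix with a given lower bound on $\Delta_q(A)$. The dimension is unrestricted, so a signal may be padded with zeros.

\subsection{Related Work}
The bound (\ref{old}) adapts an argument of Malek-Mohammadi et al.\ \cite{scsa} for $q=2$, which has roots in the analysis of the smoothed $\ell_0$ method \cite{sl0}. It was later extended to other penalties, with the same hypothesis $\Delta>2^rk$ and the same factor $N$ \cite{unified}. This argument counts the large entries of two competing vectors, and so requires at least $\Delta>2k$. Spherical section guarantees for $\ell_1$-minimization appear in \cite{zhang,zhouyu}. Our results relate to other earlier work as follows.
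\begin{itemize}
\item Exactness of a concave approximation of $\ell_0$ at some finite parameter is classical \cite{bmr,lethi}. There the parameter depends on the feasible polyhedron. Our scale depends on $A$ only through $\Delta$.
\item Decay of the coefficients is known to help greedy methods \cite{herzet} and iterative support detection \cite{isd}. In particular, \cite{herzet} relaxes the coherence threshold from $1/(2k-1)$ towards $1/k$, which parallels our passage from $2k$ to $k+\kappa$. Ratios of $\ell_1$ and $\ell_2$ norms of subvectors are used for orthogonal matching pursuit in \cite{wen}.
\item IRL1 is taken from \cite{cwb}, and its combination with a decreasing scale from \cite{scsa}. A gain over $\ell_1$-minimization for Gaussian matrices and signals is proved in \cite{twostep}, whereas our guarantees are deterministic. The weights in Section 4.2 are those of the minimax concave penalty \cite{mcp}.
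\end{itemize}

\subsection{Terminologies and Outline}
Throughout, $\x\neq\mathbf{0}$ has support $S$ and $k=|S|$. We put $a_i=|x_i|$ and $\mu=\min_{i\in S}a_i$. The vector $\x_R$ agrees with $\x$ on $R$ and vanishes elsewhere, so
\[
\kappa=\max_{\emptyset\neq R\subset S}s_q(\x_R).
\]
We call $\z$ \emph{feasible} if $A\z=A\x$, and write $u_+=\max\{u,0\}$. H\"older's inequality gives $1\leq s_q(\vv)\leq\|\vv\|_0$ for $\vv\neq\mathbf{0}$. Hence $\Delta\leq N$, and $\Delta>k$ rules out nonzero kernel vectors supported on $S$.

Section 2 expresses the spherical section property as a sum over coordinates. Section 3 treats global minimizers and Section 4 treats algorithms. Section 5 gives examples, and Section 6 concludes.

\section{Proposed Method}
The penalty $J$ is separable, but $s_q$ is not. We write $s_q$ as a maximum of separable functions, after which a Lagrange multiplier reduces the recovery problem to scalar inequalities.

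\subsection{Properties of the Sparsity Measure}
For $y\geq0$ and $q<\infty$, put
\[
b(y)=ry-(r-1)y^q.
\]
For $q=\infty$, put $b(y)=y$ on $[0,1]$ and $b(y)=-\infty$ for $y>1$. The function $b$ is concave with $b(0)=0$, hence subadditive. Also $b(1)=1$, and
\begin{align}
b(y)\leq\min\{ry,1\},\qquad b(y)\geq y\ \ (y\leq1),\qquad b(y)+rwy\leq(1+w)^r\ \ (w\geq0). \label{b}
\end{align}
The last bound is Young's inequality, as $r-1=r/q$.

\begin{lemma}\label{rep}
Let $\vv\neq\mathbf{0}$.
\begin{enumerate}[(a)]
\item $\sum_ib(|v_i|/t)\leq s_q(\vv)$ for every $t>0$.
\item If $0<D\leq s_q(\vv)$ and $t=\|\vv\|_q/D^{1/q}$, then $\sum_ib(|v_i|/t)\geq D$.
\item $\kappa=\max_{t>0}\sum_ib(a_i/t)_+$. Moreover, for every $t>0$ we have $\sum_{a_i\leq t}a_i/t\leq\kappa$, and at most $2\kappa$ of the $a_i$ lie in $[t,2t]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) are immediate for $q=\infty$. For $q<\infty$, the sum equals $r\,s_q(\vv)^{1/r}y-(r-1)y^q$ with $y=\|\vv\|_q/t$. Young's inequality gives (a), and $y=D^{1/q}$ gives (b). Applying (a) and (b) to the subvectors of $\x$ gives the formula in (c). The next assertion follows from $b(y)\geq y$ on $[0,1]$, and using it at $2t$ gives the last one.
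\end{proof}

\begin{lemma}\label{start}
If $\Delta\geq2^rs_q(\x)$, then $\|\z-\x\|_q\leq2\|\z\|_1$ for every feasible $\z$.
\end{lemma}
\begin{proof}
Let $\vv=\z-\x$ and $c=s_q(\x)^{1/r}\geq1$. Then
\[
2c\|\vv\|_q\leq\|\vv\|_1\leq\|\z\|_1+c\|\x\|_q\leq2c\|\z\|_1+c\|\vv\|_q,
\]
which gives the claim.
\end{proof}

\subsection{Properties of the Penalty}
Write $\phi(u)=\erf_p(u/\sigma)$. This function is concave and strictly increasing from $0$ to $1$. It is therefore subadditive, and for $t>0$,
\begin{align}
\min\{u/t,1\}\leq\phi(u)/\phi(t)\leq\max\{u/t,1\}. \label{conc}
\end{align}
Our multiplier will be
\begin{align}
\lambda(t):=\sup_{u>0}\frac{b(u/t)}{\phi(u)}\leq\frac1{\phi(t/r)}\leq\frac r{\phi(t)}, \label{lam}
\end{align}
where the inequalities follow from (\ref{b}) and (\ref{conc}).

\section{Recovery Analysis}
\subsection{Spherical Section Threshold at a Fixed Scale}
\begin{definition}
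For $t>0$ and $0\leq u\leq a_i$, let
\[
f_i(u,t)=b(u/t)+\lambda(t)\,[\phi(a_i)-\phi(a_i-u)].
\]
Set
\[
F(t)=\sum_{i\in S}\ \max_{0\leq u\leq a_i}f_i(u,t),\qquad \Lambda=\sup_{t>0}F(t).
\]
\end{definition}

\begin{lemma}\label{key}
If $\z\neq\x$ is feasible and $J(\z)\leq J(\x)$, then $F(t)\geq\Delta$ at $t=\|\z-\x\|_q/\Delta^{1/q}$.
\end{lemma}
\begin{proof}
Let $u_i=|z_i-x_i|$, so that $|z_i|\geq|a_i-u_i|$. Lemma \ref{rep}(b) and $J(\x)-J(\z)\geq0$ give
\[
\Delta\leq\sum_{i=1}^N\Big(b(u_i/t)+\lambda(t)[\phi(a_i)-\phi(|a_i-u_i|)]\Big).
\]
If $u_i\leq a_i$, the $i$th term is $f_i(u_i,t)$. If $u_i>a_i$, then
\[
b(u_i/t)\leq b(a_i/t)+b((u_i-a_i)/t)\leq b(a_i/t)+\lambda(t)\phi(u_i-a_i),
\]
so the term is at most $f_i(a_i,t)$. In particular, the terms with $i\notin S$ are nonpositive, and the sum is at most $F(t)$.
\end{proof}

\begin{theorem}\label{main}
Let $p,\sigma>0$ and $q\in(1,\infty]$.
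\begin{enumerate}[(a)]
\item If $\Delta_q(A)>\Lambda$, then $\x$ is the unique solution of (\ref{gerf}).
\item For every $D<\Lambda-1$, there is a matrix with $\Delta_q(A)>D$ for which $\x$ is not a solution of (\ref{gerf}).
\item $\Lambda\leq2^rk$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemma \ref{key}.

For (b), choose $t$ with $F(t)>D+1$, and let $u_i$ maximize $f_i(\cdot,t)$ for $i\in S$. Each $u_i$ is positive, because $f_i(0,t)=0$ and $f_i(u,t)>0$ for small $u>0$. Thus $M=\sum_{i\in S}[\phi(a_i)-\phi(a_i-u_i)]>0$. By the definition of $\lambda(t)$, there is $u_*>0$ with $b(u_*/t)>0$ and
\[
\sum_{i\in S}b(u_i/t)+M\frac{b(u_*/t)}{\phi(u_*)}>D+1.
\]
Let $n=\lceil M/\phi(u_*)\rceil-1$. Define $v_i=-\mathrm{sign}(x_i)u_i$ on $S$, $v_i=u_*$ on $n$ coordinates outside $S$, and $v_i=0$ elsewhere. Take $A$ with kernel $\mathbb{R}\vv$. Since $n\geq M/\phi(u_*)-1$ and $b\leq1$, Lemma \ref{rep}(a) gives $\Delta_q(A)=s_q(\vv)>D$. On the other hand, $J(\x+\vv)-J(\x)=n\phi(u_*)-M<0$.

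For (c), put $y=u/t$. Subadditivity of $\phi$, together with (\ref{conc}) and (\ref{lam}), gives
\begin{align}
f_i(u,t)\leq b(y)+r\max\{y,1\}. \label{crude}
\end{align}
The right side increases on $[0,1]$, and by (\ref{b}) it is at most $2^r$ for $y\geq1$.
\end{proof}

\noindent{\bf Remark.} The same proof applies to every continuous, concave, strictly increasing $\phi$ with $\phi(0)=0$.

\subsection{Spherical Section Threshold at Small Scales}
We now obtain the optimal form of \cite[Theorem 3]{zhou}.

\begin{theorem}\label{small}
Let $p>0$ and $q\in(1,\infty)$. Suppose $\delta:=\Delta-k-\kappa>0$, and put
\[
L=\max\{q,r\},\qquad Y=(2q)^{1/(q-1)},\qquad T=L\,\erf_p^{-1}\!\Big(\frac{k}{k+\delta}\Big).
\]
\begin{enumerate}[(a)]
\item The vector $\x$ is the unique sparsest feasible vector. For every $\sigma>0$, each feasible $\z$ with $J(\z)\leq J(\x)$ satisfies
\[
\|\z-\x\|_q\leq T\Delta^{1/q}\sigma.
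\]
\item The vector $\x$ is the unique solution of (\ref{gerf}) whenever
\begin{align}
\mu/\sigma\geq YT+\big(T^p+\log(r\Delta/\delta)\big)^{1/p}. \label{scale}
\end{align}
In particular, $\sigma\leq c\mu\,[\log(2\Delta/\delta)]^{-1/p}$ suffices for some $c=c(p,q)>0$.
\end{enumerate}
Conversely, for every $\x$ there is a matrix with $\Delta_q(A)\geq k+\kappa$ for which $\x$ is not the unique sparsest feasible vector. There is also one with $\Delta_q(A)\geq k+\kappa-1$ for which the solutions of (\ref{gerf}) stay bounded away from $\x$ as $\sigma\to0$.
\end{theorem}
\begin{proof}
(a) Suppose $\z\neq\x$ is feasible and $\|\z\|_0\leq k$. Apply Lemma \ref{rep}(b) to $\z-\x$. The coordinates with $z_i\neq0$ contribute at most $k$, and the others at most $\kappa$. This contradicts $\delta>0$.

The function $b(\cdot)_+$ takes values in $[0,1]$. It is $L$-Lipschitz, since $b'(y)=r(1-y^{q-1})\in[-q,r]$ wherever $b(y)\geq0$. By (\ref{conc}), for $0\leq u\leq a_i$,
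\[
b(u/t)\leq b(a_i/t)_++\min\{L(a_i-u)/t,1\}\leq b(a_i/t)_++\frac{\phi(a_i-u)}{\phi(t/L)}.
\]
Since $\lambda(t)\leq1/\phi(t/L)$, it follows that $f_i(u,t)\leq b(a_i/t)_++1/\phi(t/L)$. Hence
\[
F(t)\leq\kappa+\frac{k}{\phi(t/L)}.
\]
Thus $F(t)<\Delta$ for $t>T\sigma$, and Lemma \ref{key} gives the error bound.

(b) By Lemma \ref{key}, it remains to prove $F(t)<\Delta$ for $t\leq T\sigma$. Let $y=u/t$. If $y>Y$, then (\ref{crude}) gives $f_i(u,t)\leq ry(2-y^{q-1}/q)<0$. If $y\leq Y$, then $a_i-u\geq\mu-YT\sigma>0$, and concavity gives
\[
\phi(a_i)-\phi(a_i-u)\leq u\phi'(\mu-YT\sigma),\qquad \phi(t)\geq t\phi'(T\sigma).
\]
By (\ref{lam}) and (\ref{b}), we obtain $f_i(u,t)\leq b(y)+r\rho y\leq(1+\rho)^r$, where
\[
\rho=\exp\big(T^p-(\mu/\sigma-YT)^p\big)\leq\frac{\delta}{r\Delta}
\]
by (\ref{scale}). Therefore $F(t)\leq ke^{\delta/\Delta}\leq k\Delta/(\Delta-\delta)<\Delta$.

For the simplified condition, note that $1-\erf_p(u)\leq2^{1/p}e^{-u^p/2}$, whereas $1-\erf_p(T/L)\geq\delta/\Delta$. Thus $(T/L)^p\leq2\log(2^{1/p}\Delta/\delta)$, which we substitute into (\ref{scale}).

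For the converse, choose $R\subset S$ and $t$ with $\sum_{i\in R}b(a_i/t)=\kappa$. Let $v_i=-x_i$ on $R$. Let $v_i=t$ on $S\setminus R$ and on $n$ coordinates outside $S$, and let $v_i=0$ elsewhere. If $\Ker(A)=\mathbb{R}\vv$, then
\[
\Delta_q(A)\geq\kappa+k-|R|+n,\qquad \|\x+\vv\|_0\leq k-|R|+n.
\]
Taking $n=|R|$ proves the first assertion. With $n=|R|-1$, the optimal value in (\ref{gerf}) is at most $k-1$. But $\|\z-\x\|_\infty\leq\mu/2$ implies $J(\z)\geq k\phi(\mu/2)$, and this exceeds $k-1$ for small $\sigma$.
\end{proof}

\noindent{\bf Remark.} The logarithm in (b) is needed. Suppose $a_i=\mu$ on $S$, so that $\kappa=k$, and put $\theta=e^{-(\mu/\sigma)^p}$. For $0<\eta\leq1/2$ we have $\phi((1-\eta)\mu)\leq(1-\eta\theta)\phi(\mu)$ and $b(1-\eta)\geq1-C_q\eta^2$. Taking $\eta$ to be a small multiple of $\theta$ gives $\lambda(\mu)\phi(\mu)\geq1+c_q\theta^2$ with $c_q>0$. Hence $\Lambda\geq F(\mu)\geq2k+c_qk\theta^2$. By Theorem \ref{main}(b), recovery for all matrices with $\Delta_q(A)\geq2k+\delta$ requires
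\[
(\mu/\sigma)^p\geq\tfrac12\log\frac{c_qk}{\delta+1}.
\]

\section{Algorithms}
Each step in this section is a linear program. If it has several solutions, any one may be used.

\subsection{IRL1 with GERF Weights}
\noindent{\bf Algorithm 1.} Choose any feasible $\z^0$. For $n=0,1,\ldots$, set $\sigma_n=2^{1-n}\|\z^0\|_1$ and compute
\[
\z^{n+1}\in\mathop{\arg\min}_{A\z=A\x}\ \sum_i\exp\big(-|z_i^n/\sigma_n|^p\big)\,|z_i|.
\]

\begin{theorem}\label{irl}
For $p>0$ and $q\in(1,\infty]$ there is $C=C(p,q)$ such that, if $\Delta_q(A)\geq k+C\kappa$, then $\z^{n+1}=\x$ whenever $\sigma_n\leq\mu$. If $\z^0$ is an $\ell_1$-minimizer, then $2+\lceil\log_2(\|\x\|_1/\mu)\rceil$ steps suffice.
\end{theorem}
\begin{proof}
Let $I_n=\{i:|z_i^n-x_i|>\sigma_n\}$. We prove by induction that $|I_n|\leq\kappa$. If $C\geq2^r$, Lemma \ref{start} gives $I_0=\emptyset$.

Assume $|I_n|\leq\kappa$. If $\z^{n+1}=\x$, then $I_{n+1}=\emptyset$, so suppose $\vv=\z^{n+1}-\x\neq\mathbf{0}$. Put
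\[
\sigma=\sigma_n,\qquad t=\|\vv\|_q/\Delta^{1/q},\qquad y_i=|v_i|/t,\qquad w_i=\exp(1-|z_i^n/\sigma|^p)\leq e.
\]
The $w_i$ are proportional to the weights of the algorithm. Optimality of $\z^{n+1}$ and Lemma \ref{rep}(b) therefore give $\sum_iV_i\geq\Delta$, where
\[
V_i:=b(y_i)+rw_i\frac{a_i-|x_i+v_i|}{t}\leq b(y_i)+rw_i\min\{y_i,a_i/t\}.
\]
With $C_1=(1+e)^r$, the bounds (\ref{b}) yield
\[
V_i\leq U_i:=\begin{cases}
C_1,&i\in I_n,\\
1+C_1\min\{w_i,a_i/t\},&i\in S\setminus I_n,\\
0,&i\notin S\cup I_n.
\end{cases}
\]
Indeed, in the second case $V_i\leq\min\{(1+w_i)^r,\,1+re\,a_i/t\}$. In the third case $w_i\geq1$, so $V_i=b(y_i)-rw_iy_i\leq0$.

Let $d=\big(\log_2(\sigma/\max\{t,\mu\})\big)_+$. We bound $\sum_{i\in S\setminus I_n}\min\{w_i,a_i/t\}$ using Lemma \ref{rep}(c).
\begin{itemize}
\item The indices with $a_i\leq t$ contribute at most $\kappa$.
\item Those with $\max\{t,\mu\}\leq a_i\leq\sigma$ contribute at most $2e\kappa(1+d)$.
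\item For $j\geq0$, those with $2^j\sigma\leq a_i\leq2^{j+1}\sigma$ have $|z_i^n|\geq(2^j-1)\sigma$. They contribute at most $2\kappa\exp(1-(2^j-1)^p)$, which is summable in $j$.
\end{itemize}
Hence $\sum_iU_i\leq k+C_2\kappa(1+d)$ for some $C_2=C_2(p,q)$, and
\begin{align}
C\kappa+\sum_i(U_i-V_i)\leq C_2\kappa(1+d). \label{slack}
\end{align}

Choose $d_0>1$, depending only on $p$ and $q$, such that
\[
b(y)+rey\leq-y\ \text{ for }y\geq2^{d_0-1},\qquad C_2(1+d')\leq2^{d'-1}\ \text{ for }d'\geq d_0.
\]
Take $C\geq C_2(1+d_0)$. Then (\ref{slack}) forces $d\geq d_0$, so $\sigma>\mu$ and $\sigma/t\geq2^d$. For $i\in I_{n+1}$ we have $y_i>2^{d-1}$, and hence $U_i-V_i\geq2^{d-1}$. Now (\ref{slack}) gives $|I_{n+1}|\leq\kappa$, which completes the induction.

We have also shown that $\z^{n+1}\neq\x$ implies $\sigma_n>\mu$. The step count follows from $\|\z^0\|_1\leq\|\x\|_1$.
\end{proof}

\subsection{IRL1 with Optimal Weights}
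In this subsection $q=2$, so $b(y)=2y-y^2$. Order the coordinates so that $a_1\geq\cdots\geq a_k>0$, and let $\x^{(j)}$ be $\x$ with its first $j$ entries set to zero. Define
\[
H=\max_{0\leq j<k}\big\{j+4s_2(\x^{(j)})\big\}.
\]
Taking $j=0$ and $j=k-1$, and using $j+s_2(\x^{(j)})\leq k$, we find
\begin{align}
\max\{4s_2(\x),\,k+3\}\leq H\leq k+3\kappa\leq4k. \label{H}
\end{align}
Let $\omega(u)=(2-u)_+$ and $\psi(u)=\int_0^u\omega$. Thus $\omega$ is the positive part of the tangent at zero to $2e^{-u/2}$, a rescaled GERF weight with $p=1$.

\medskip
\noindent{\bf Algorithm 2.} Fix $0<\varepsilon\leq1/100$. Start with an $\ell_1$-minimizer $\z$ and $\tau=\|\z\|_1/\varepsilon$, and repeat the following steps.
\begin{enumerate}
\item Put $w_i=\omega(|z_i|/\tau)$, and find a feasible $\z'$ minimizing $\sum_iw_i|z_i'|$.
\item If $\sum_iw_i(|z_i|-|z_i'|)>\varepsilon\tau$, replace $\z$ by $\z'$. Otherwise replace $\tau$ by $\tau/(1+\varepsilon/N)$.
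\end{enumerate}

For the analysis, let $y_0=2+\sqrt3$, the larger root of $4y-y^2=1$, and set
\[
(h(y),g(y))=\begin{cases}(4y-y^2,\ 2y),&0\leq y\leq y_0,\\ (1,\ 2),&y>y_0.\end{cases}
\]
For a feasible $\z$ and a scale $\tau$, write
\begin{align*}
t&=\frac{\|\z-\x\|_2}{\tau\sqrt\Delta},& E&=\sum_i\psi(|z_i|/\tau),\\
B&=\sum_ig(a_i/\tau),& G&=\sum_i\omega(|z_i|/\tau)\frac{|z_i|-a_i}{\tau}.
\end{align*}

\begin{lemma}\label{barrier}
If $t\leq2$, then $(\Delta-H)t^2\leq2(t-1)(E-B)+(2-t)G$.
\end{lemma}
\begin{proof}
By scaling and changing signs, assume $\tau=1$ and $x_i=a_i$. If $t=0$, the claim follows from $\psi\leq g$. Let $0<t\leq2$. For $a\geq0$ and $z\in\mathbb{R}$, consider
\[
P(z)=2t|z-a|-(z-a)^2-2(t-1)\psi(|z|)-(2-t)\omega(|z|)(|z|-a).
\]
We claim that
\begin{align}
P(z)\leq Q:=t^2h(a/t)+2(1-t)g(a). \label{point}
\end{align}
Direct expansion gives
\[
P(z)=\begin{cases}
2t(|z-a|-|z|)+2az-a^2+(2-t)(2-|z|)a,&|z|\leq2,\\
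(2-t)^2-(|z-a|-t)^2,&|z|\geq2.
\end{cases}
\]
On $[-2,0]$ we have $P(z)\leq P(0)=4a-a^2$, and on $[0,2]$ the function $P$ is convex. It therefore suffices to consider $z=0$ and $|z|\geq2$.

Suppose $a\leq2$ and $|z|\geq2$. If $t\geq2-a$, then $P(z)\leq a^2\leq4a-a^2$. Otherwise $P(z)\leq(2-t)^2-(2-a-t)^2\leq4a-a^2$. Thus $P\leq4a-a^2$ when $a\leq2$, and $P\leq\max\{4a-a^2,(2-t)^2\}$ when $a>2$.

Since $h(y)\geq4y-y^2$ for all $y\geq0$, and $h(y)\geq1$ for $y\geq1$, we have
\begin{align*}
Q&\geq4a-a^2+2(1-t)(g(a)-2a),\\
Q&\geq(2-t)^2+2(1-t)(g(a)-2)\qquad\text{if }a>2.
\end{align*}
The first bound gives $Q\geq4a-a^2$ unless $a>y_0$ and $t<1$. In that case the second gives $Q\geq(2-t)^2>1>4a-a^2$. For $a>2$, the second bound gives $Q\geq(2-t)^2$ unless $a\leq y_0$ and $t>1$. In that case the first gives $Q\geq4a-a^2\geq1>(2-t)^2$. This proves (\ref{point}).

Next, let $j$ count the indices with $a_i/t>y_0$. If $j<k$, the identity $4y-y^2=4b(y/2)$ and Lemma \ref{rep}(a) give
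\[
\sum_ih(a_i/t)\leq j+4s_2(\x^{(j)})\leq H.
\]
If $j=k$, the sum is $k\leq H$. Finally, Lemma \ref{rep}(b) gives $\Delta t^2\leq\sum_i\big(2t|z_i-a_i|-(z_i-a_i)^2\big)$. Summing (\ref{point}) over the coordinates completes the proof.
\end{proof}

\begin{theorem}\label{opt}
If $\Delta_2(A)\geq H+100\varepsilon$, then Algorithm 2 computes $\z'=\x$ at every iteration after the first
\[
O\Big(\frac N\varepsilon\log\frac{N\|\x\|_1}{\varepsilon\mu}\Big).
\]
In particular, it recovers $\x$ for all sufficiently small $\varepsilon$ whenever $\Delta_2(A)>k+3\kappa$.
\end{theorem}
\begin{proof}
Put $\eta=\varepsilon/N$, and call a maximal run of iterations with the same $\tau$ a stage. We show by induction that each stage starts with
\begin{align}
t<1,\qquad G\leq6\varepsilon. \label{inv}
\end{align}
Initially $G\leq2\|\z\|_1/\tau=2\varepsilon$, and $t\leq2\varepsilon$ by Lemma \ref{start} and (\ref{H}).

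Suppose a stage starts with (\ref{inv}). Lemma \ref{barrier} gives
\[
2(1-t)(E-B)\leq6\varepsilon(2-t)-100\varepsilon t^2.
\]
The right side is negative for $t\geq1/2$, and at most $18\varepsilon(1-t)$ for $t\leq1/2$. Hence the stage starts with $E\leq B+9\varepsilon$.

Suppose $\z$ is replaced by $\z'$. By concavity of $\psi$ and convexity of the absolute value,
\[
E(\z+\theta(\z'-\z))\leq E(\z)+\frac\theta\tau\sum_iw_i(|z_i'|-|z_i|)\leq E(\z)-\theta\varepsilon\qquad(0\leq\theta\leq1).
\]
So the stage is finite, and $E\leq B+9\varepsilon$ on the polygonal path through its iterates. A point on this path with $t=2$ would give $400\varepsilon\leq18\varepsilon$ in Lemma \ref{barrier}. Therefore $t<2$ throughout the stage.

At the end of the stage $G\leq\varepsilon$, because $\sum_iw_i|z_i'|\leq\sum_iw_ia_i$. If $1\leq t<2$, Lemma \ref{barrier} gives $100\varepsilon\leq19\varepsilon$. If $1/(1+\eta)\leq t<1$, then $t\geq1/2$, $1-t\leq\eta$ and $B\leq8N$, so it gives $25\varepsilon\leq2\eta B+2\varepsilon\leq18\varepsilon$. Both are impossible. Thus $t<1/(1+\eta)$, and $t<1$ after $\tau$ is reduced.

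This reduction changes each weight by at most $2\eta$. Before it, $\|\z-\x\|_1/\tau\leq t\sqrt{N\Delta}\leq N$. The new value of $G$ is therefore at most $(1+\eta)(\varepsilon+2\eta N)\leq6\varepsilon$. This proves (\ref{inv}) for the next stage.

Now suppose $\tau\leq\mu/(2\sqrt N+4)$. Since $t<2$, we have $|z_i|>4\tau$ on $S$. Thus $w_i=0$ on $S$, and also $B=2k$. It follows that $\sum_{i\notin S}\psi(|z_i|/\tau)=E-B\leq9\varepsilon<2$, so $w_i>0$ outside $S$. The linear program has value zero, and each of its solutions is supported on $S$. As $\Delta>k$, we get $\z'=\x$.

The number of reductions needed to reach this scale has the stated order. Initially $E\leq2\varepsilon$. By concavity, each reduction of $\tau$ increases $E$ by at most $\eta E\leq2\varepsilon$, and each replacement of $\z$ decreases $E$ by at least $\varepsilon$. So the number of replacements is at most two plus twice the number of reductions.
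\end{proof}

The converse applies to all nonincreasing weight functions simultaneously.

\begin{proposition}\label{trap}
Fix $0\leq j<k$ and put $s=s_2(\x^{(j)})$. Assume either that $\lceil j/2\rceil<2s$, or that $a_i-a_{i+1}\geq a_{j+1}$ for all $1\leq i<j$. For every $D<j+4s$, there are a matrix with $\Delta_2(A)>D$ and a feasible $\z\neq\x$ with the following property. For every nonincreasing $\xi:[0,\infty)\to[0,\infty)$ with $\xi(0)>0$, the unique feasible minimizer of $\z'\mapsto\sum_i\xi(|z_i|)|z_i'|$ is $\z$.
\end{proposition}
\begin{proof}
We may assume $x_i=a_i$. Put $M=\|\x^{(j)}\|_1$ and
\[
t=\frac M{2s}=\frac{\|\x^{(j)}\|_2^2}{2M}\leq\frac{a_{j+1}}2.
\]
Set $v_i=-a_i$ for $j<i\leq k$, and let $v_j,v_{j-1},\ldots,v_1$ be $-t,t,-t,\ldots$ in this order. Give $\vv$ a further $n$ entries equal to $M/(n+1)$. Take $\Ker(A)=\mathbb{R}\vv$ and $\z=\x+\vv$. As $n\to\infty$,
\[
s_2(\vv)\longrightarrow\frac{(2M+jt)^2}{2Mt+jt^2}=j+4s,
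\]
so $\Delta_2(A)>D$ for large $n$.

For small $|\theta|$, moving from $\z$ to $\z+\theta\vv$ changes the weighted norm by
\[
\xi(0)M|\theta|+\theta\Big[\xi\Big(\frac M{n+1}\Big)\frac{nM}{n+1}+W\Big],\qquad W=\sum_{i\leq j}\xi(z_i)v_i.
\]
Pairing each positive $v_i$ with $v_{i+1}=-t$ shows that $W\leq0$. Also $W\geq-\lceil j/2\rceil t\xi(0)$. Under the separation assumption, $z_j\leq\cdots\leq z_1$, so the alternating sum satisfies $W\geq-t\xi(0)$. Under either assumption, $W>-M\xi(0)$. The bracket therefore has absolute value less than $M\xi(0)$. Hence $\z$ is a strict local minimizer, and by convexity it is the unique global one.
\end{proof}

Taking $\xi\equiv1$ shows that this $\z$ is the unique $\ell_1$-minimizer. Reweighting never leaves it, even if the weight function changes at every step. In particular, the threshold $H$ is exact whenever an index attaining it satisfies one of the two assumptions.

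\section{Examples}
Let $q=2$. For $\ell_1$-minimization, the threshold is $4k$ for every signal. To see necessity, take a kernel vector equal to $-\mu\,\mathrm{sign}(x_i)$ on $S$, with $n$ further entries $k\mu/(n+1)$. Adding it to $\x$ lowers the $\ell_1$ norm, and its $2$-ratio sparsity tends to $4k$. The table compares this threshold with ours.

\begin{center}
\begin{tabular}{l|c|c|c}
\hline
Nonzero magnitudes & \cite{zhou} and $\ell_1$ & Theorem \ref{small} & Theorem \ref{opt}\\
\hline
all equal & $4k$ & $2k$ & $4k$\\
$1,\frac12,\ldots,2^{1-k}$ & $4k$ & $\leq k+3$ & $\leq k+9$\\
$s$ ones and $K,K^2,\ldots,K^{k-s}$ & $4k$ & $k+s$ & $k+3s$\\
\hline
\end{tabular}
\end{center}

In the second row, each magnitude exceeds the sum of all smaller ones. Expanding $\|\x_R\|_1^2$ then gives $\kappa\leq3$.

In the third row, $2\leq s\leq k$ and $K\geq4k$. For $t\leq K/2$, only the unit entries contribute to $\sum_ib(a_i/t)_+$, and the maximum is $s$. For $t>K/2$, at most one entry lies in $(2t/K,2t)$, so the sum is at most $1+4k/K\leq2$. Hence $\kappa=s$. Proposition \ref{trap} applies with $j=k-s$ and gives failure below $k+3s$. Thus $k+3\kappa$ is the exact worst-case threshold for reweighting, for every pair of integers $2\leq\kappa\leq k$.

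\section{Conclusion}
The spherical section threshold for GERF minimization lies between $\Lambda-1$ and $\Lambda$ for every signal and every choice of parameters. For $q<\infty$, the optimal hypothesis in Zhou's theorem is $\Delta_q(A)>k+\kappa$, and it gives exact recovery at a scale independent of $N$. Reweighted linear programming needs only a constant multiple of the excess $\kappa$, and for $q=2$ the best multiple is $3$. We have not determined the best constant for the GERF weights themselves, and we have not treated noisy measurements.

\end{document}
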